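\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\IMPROVE}{\mathsf{IMPROVE}}
\newcommand{\SEARCH}{\mathsf{SEARCH}}
\newcommand{\ROUND}{\mathsf{ROUND}}
\newcommand{\DEL}{\mathsf{DEL}}

\begin{document}
\title{A Polynomial Time Algorithm with Quadratic Loss for 4-SAT with Few Critical Clauses and for Plurality Promise CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic polynomial time algorithm for formulas that have a solution with few \emph{critical} clauses, that is, clauses with just one true literal. On a $4$-CNF having a solution with $c$ critical clauses, it finds an assignment that falsifies $O(c^2)$ clauses, however large the formula is. For $5$-CNF no bound in terms of $c$ is possible unless $\mathrm{P}=\mathrm{NP}$. The algorithm extends to every fixed promise constraint satisfaction problem that has majority polymorphisms, or plurality polymorphisms with fixed rational weights, of infinitely many arities. If all but $c$ constraints can be strongly satisfied, it weakly satisfies all but $O(c^2)$. For $m$ constraints, the best earlier guarantees were $O(\sqrt{cm})$ for majority and $O(\sqrt{cm}\log(m/c))$ for plurality. Our bound removes the dependence on $m$, and is smaller whenever $c=o(m^{1/3})$. The main tool is an algorithmic plank theorem for quadratic forms, in which the widths of the planks depend on the point being sought.
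\end{abstract}

\section{Introduction}

Satisfiability of formulas in conjunctive normal form (CNF) is the basic NP-complete problem \cite{Cook}. A $k$-CNF has at most $k$ literals in each clause. The problem is in P for $k=2$ \cite{APT} and is NP-complete from $k=3$ on. The algorithms of Paturi, Pudl\'ak and Zane \cite{PPZ}, Sch\"oning \cite{Sch} and Paturi et al.\ \cite{PPSZ} lowered the base of the exponential running time. Refinements followed (cf.\ \cite{Her,JC}), and in 2026 subexponential algorithms were announced (see the account in \cite{Maj}).

A second line of work asks which properties of a solution make it easy to find. Call a clause \emph{critical} for a satisfying assignment $\alpha$ if $\alpha$ makes just one of its literals true. Ghosh and Misra \cite{GM} considered the algorithm $\DEL$, which deletes a random literal from each clause of length three and solves the remaining $2$-CNF. Only a critical clause can lose all of its true literals. So if some solution has $c$ critical clauses, $\DEL$ succeeds with probability at least $(2/3)^c$. The size of the formula does not appear in this bound.

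The same independence of size holds for approximation. Give the variables of a $3$-CNF values in $[0,1]$, and minimize the total amount by which the clause sums fall short of $2$. The optimum is at most $c$. If we round at $1/2$, each falsified clause has a shortfall of at least $1/2$, so at most $2c$ clauses are falsified.

Both arguments fail for clauses of length four. Deleting two literals can now destroy a clause that is not critical, and the linear program has the useless optimum in which all values are $1/2$. Four is also the largest width at which such a bound can be expected. Austrin, Guruswami and H\aa stad \cite{AGH} showed that a $4$-CNF having a solution with no critical clause can be solved in polynomial time, and that the same task is NP-hard for $5$-CNF.

Their problem is a \emph{promise constraint satisfaction problem} (promise CSP). We need some notation. A \emph{template} $\Gamma$ on a finite domain $D$, $|D|\ge2$, is a finite set of pairs of relations $P\subseteq Q\subseteq D^k$. An instance is a list of $m$ unweighted constraints, each applying one pair to a tuple of variables. A constraint is \emph{strongly} satisfied if its tuple of values is in $P$, and \emph{weakly} satisfied if it is in $Q$. A map $D^L\to D$ is a \emph{polymorphism} if, for each pair, applying it coordinatewise to $L$ tuples of $P$ always gives a tuple of $Q$.

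Given rational weights $\omega_d>0$, an \emph{$\omega$-plurality} is a map that returns a value $d$ maximizing $\omega_d$ times the number of occurrences of $d$. Ties are broken arbitrarily. On the Boolean domain these maps are the majorities and the rational thresholds.

Suppose that all but $c$ constraints can be strongly satisfied. The \emph{loss} of an algorithm is the number of constraints that it fails to satisfy weakly. The study of such robust algorithms began with Zwick \cite{Zwi}. Charikar, Makarychev and Makarychev \cite{CMM} obtained loss $O(\sqrt{cm})$ for $2$-SAT. Brakensiek, Guruswami and Sandeep \cite{BGS} obtained $\widetilde O(c^{1/3}m^{2/3})$ for templates with majority polymorphisms. Brakensiek, Ciardo, Guruswami, Potechin and \v{Z}ivn\'y \cite{BCGPZ} improved this to $O(\sqrt{cm})$, and obtained $O(\sqrt{cm}\log(m/c))$ for plurality. These bounds allow a single error to cost $\sqrt m$ constraints.

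For $2$-SAT itself the dependence on $m$ can be removed. The algorithms of \cite{ACMM} and \cite{RO} together give loss $O(c^{3/2})$ in polynomial time (cf.\ \cite{KW}). They use cuts in the implication graph, which wider clauses do not have. We know of no earlier bound independent of $m$ for $4$-CNF, or for general majority templates.

In this work we obtain loss $O(c^2)$ in deterministic polynomial time, for every fixed template with $\omega$-plurality polymorphisms of infinitely many arities. This covers both extremes of the number of critical clauses.
\begin{itemize}
\item If a $4$-CNF has a solution with $c$ critical clauses, we satisfy all but $O(c^2)$ clauses.
\item If some vertex set of a $3$-uniform hypergraph meets all but $c$ edges exactly once, we find a $2$-coloring with $O(c^2)$ monochromatic edges.
\end{itemize}
There is also a version for clauses of unbounded length. Our bound improves on \cite{BCGPZ} when $c=o(m^{1/3})$, and theirs remains better for large $c$.

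The algorithm solves a semidefinite program and reweights its solution by the square of a linear function, as is done in sum-of-squares rounding \cite{Las,BKS}. The reweighting is described by a unit vector $u$. Constraint $i$ can be lost only if $|q_i(u)|\le v_i(u)$, where $q_i$ and $v_i$ are quadratic forms and $\sum_iv_i(u)=O(c)$. We think of this region as a curved plank of half-width $v_i(u)$, and look for a point that lies in few planks.

For linear forms and fixed widths, the existence of such a point follows from the strong polarization inequality of Mart\'inez and Ortega-Moreno \cite{MO} and its weighted version \cite{GOP}. The proof in \cite{MO} averages over a set of critical points that can be exponentially large. We need an efficient algorithm, and our widths move with $u$. From the plank literature we borrow two ideas: maximizing a product that vanishes in the middle of each plank \cite{OM,Zhao,GKP}, and slicing wide planks into thin ones \cite{Ball}. To these we add a local search analyzed by Cauchy distributed steps, and a recursion over $O(\log\log m)$ scales that follows the moving widths. The recursion keeps all factors of $\log m$ out of the loss.

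\paragraph{Organization.} Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:ana} analyzes it and ends with the formal statements. Section~\ref{sec:con} discusses limits and open questions.

\section{Relaxation and rounding algorithm}\label{sec:alg}

We write $|\cdot|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Logarithms are natural. Coordinates are numbered $0,\dots,n$, and $e_0,\dots,e_n$ is the standard basis.

\paragraph{The input.} Fix a rational $\gamma\in(0,1]$. A \emph{system} is a list of $m$ \emph{rows} $(a_i,b_i,g_i)$, where $a_i,b_i\in\mathbb{Q}^{n+1}$, $\|b_i\|_1\le1$ and $g_i\in\{0,\dots,n\}$. A \emph{$\Delta$-solution} is a vector $\alpha\in[-1,1]^{n+1}$ with $\alpha_0=1$ such that
\begin{equation}\label{eq:sol}
\ip{b_i}{\alpha}^2\ge\gamma\,\alpha_{g_i}\ \text{ for all } i,
\qquad
\sum_i\max\{0,-\ip{a_i}{\alpha}\}\le\Delta .
\end{equation}
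A vector $z$ with $z_0>0$ \emph{fails} row $i$ if
\begin{equation}\label{eq:fail}
z_{g_i}\ge\gamma z_0
\qquad\text{and}\qquad
\ip{a_i}{z}\le-|\ip{b_i}{z}| .
\end{equation}
Our aim is to find a vector that fails $O(\Delta^2)$ rows.

A CNF $\phi$ with nonempty clauses gives a system with $\gamma=1$. Encode true and false by $1$ and $-1$. For the $i$th clause, let $\ip{a_i}{z}$ be the sum of its literals $\pm z_x$, let $b_i=e_x$ for one of its variables $x$, and let $g_i=0$. Define the \emph{deficit}
\[
\Delta(\phi)=\min_\alpha\sum_{C\in\phi}\max\{0,\ \mathrm{false}_\alpha(C)-\mathrm{true}_\alpha(C)\},
\]
where $\alpha$ ranges over all assignments and the two terms count the false and true literals of $C$. The system has a $\Delta(\phi)$-solution. Given $z$, set $x$ to true when $z_x\ge0$. In a falsified clause every term $\pm z_x$ is nonpositive, so $z$ fails the row of that clause. Indices $g_i\ne0$ will be needed only for general templates.

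\paragraph{The relaxation.} Let $\Delta\in\{1,\dots,m\}$. The unknowns are symmetric matrices $X$, $X^0,\dots,X^n$ and $Y_1,\dots,Y_m$ of order $n+1$. Write $X[b]=\sum_xb_xX^x$. We require, for all $x$ and $i$,
\begin{gather}
X\succeq\tfrac12I,\qquad X_{xx}\le4,\qquad -X\preceq X^x\preceq X,\qquad X^0_{00}\ge\tfrac12,\label{eq:s1}\\
Y_i\succeq0,\qquad X[a_i]+Y_i\succeq0,\qquad \textstyle\sum_iY_i\preceq\Delta X,\label{eq:s2}\\
\ip{b_i}{X[b_i]e_0}\ge\gamma X^{g_i}_{00}-\gamma^2/512.\label{eq:s3}
\end{gather}

Given a rational solution, factor $X=L\Lambda L^{\top}$ with $L$ unit lower triangular and $\Lambda$ diagonal. Choose a diagonal matrix $S$ of powers of two with $I/4\preceq S^2\Lambda\preceq I$, and put $T=L^{-\top}S$. Then $I/4\preceq T^\top XT\preceq I$, and $T^{-1}e_0$ is a positive multiple of $e_0$. The matrices $Z_i=T^\top X[b_i]T$ and $E_i=T^\top Y_iT$ satisfy
\begin{equation}\label{eq:ZE}
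-I\preceq Z_i\preceq I,\qquad E_i\succeq0,\qquad \textstyle\sum_iE_i\preceq\Delta I .
\end{equation}
For $u\ne0$ let
\[
q_i(u)=\ip{u}{Z_iu}/|u|^2,\qquad v_i(u)=\ip{u}{E_iu}/|u|^2 .
\]
Put $\kappa=\gamma^2/2^{13}$. We call $i$ \emph{bad at $u$} if $|Z_ie_0|\ge\kappa$ and $|q_i(u)|\le v_i(u)$.

\paragraph{Scales.} Set
\[
\rho_0=\min\{2^{-48},\kappa/16\},\qquad \lambda=\rho_0^{-3},\qquad
K=\big\lceil(120\lambda/\kappa^2)^2+4/\kappa\big\rceil,\qquad w=1/m .
\]
Let $M_0=1/\rho_0$ and $\delta_0=8$. For $l\ge1$ let
\[
\rho_l=\rho_{l-1}^{5/4},\qquad M_l=\rho_{l-1}^{3/2},\qquad \delta_l=2^{l+4}\rho_{l-1}^2 .
\]
Let $J\ge1$ be the least index with $M_J\le w/\Delta$. At level $l$ the search radius will be $\rho_l$, the required progress will be $M_l$, and the newly added width will be at most $\delta_l\Delta$.

\paragraph{The potential.} A \emph{chain} is a sequence of unit vectors $p_0=e_0,p_1,\dots,p_j$ with $|p_l-p_{l-1}|\le2\rho_{l-1}$ for $l\ge1$. Put $p_{-1}=0$ and $\varepsilon_{i,-1}=0$. For $0\le l\le j$ define
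\begin{align*}
\varepsilon_{i,l}&=2w+\sum_{k=0}^{l}2^{k+1}\ip{p_k-p_{k-1}}{E_i(p_k-p_{k-1})},\\
f_{i,t}(u)&=\log\big((q_i(u)-t)^2+w^2\big),\\
G_l(u)&=\frac1\Delta\sum_i\int_{\varepsilon_{i,l-1}\le|t|\le\varepsilon_{i,l}}f_{i,t}(u)\,dt,\\
A_l(u)&=\log\big(1+\dist(u,p_l)^2/\rho_l^2\big).
\end{align*}
Here $\dist(u,p)$ is the sine of the angle between $u$ and $p$. The potential of the chain is
\[
F_j=\sum_{l=0}^{j}(G_l-6M_lA_l),\qquad F_{-1}=0 .
\]
The term $G_l$ pushes $u$ away from the slices of plank added at level $l$, and the term $-6M_lA_l$ pulls it toward $p_l$. The function $F_j$ is determined by $p_0,\dots,p_j$. It is unchanged when $u$ is multiplied by a nonzero scalar.

\paragraph{The procedures.} The line search $\SEARCH(F,p,y)$ returns a unit vector at which $F$ is at least its maximum on the span of $p$ and $y$, minus $M_J$. The recursive procedure $\IMPROVE$ tries to raise $F_{j-1}$ by $M_j$, starting from $p_j$.

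\medskip
\noindent\textbf{Algorithm 1: $\IMPROVE(p_0,\dots,p_j)$.}
\begin{enumerate}
\item If $j=J$:
\begin{enumerate}
\item If at most $K\Delta^2$ indices are bad at $p_J$, halt the entire recursion with output $p_J$.
\item Otherwise let $B$ be the set of bad indices with $v_i(p_J)\le\kappa/4$, and let $\nu_i=Z_ip_J-q_i(p_J)p_J$. For each $\sigma$ in a $4$-wise independent family of uniform signs indexed by $B$, put
\[
h_\sigma=\frac{4w}{\kappa^2}\sum_{i\in B}\sigma_i\nu_i .
\]
Return the best of the points $\SEARCH(F_{J-1},p_J,h_\sigma)$.
\end{enumerate}
\item If $j<J$, set $u:=p_j$. While $F_{j-1}(u)<F_{j-1}(p_j)+M_j$:
\begin{enumerate}
\item If $\dist(u,p_j)<\rho_j$, choose the sign of $u$ so that $\ip{u}{p_j}\ge0$, and set $u:=\IMPROVE(p_0,\dots,p_j,u)$.
\item Otherwise set $u:=\SEARCH(F_j,p_j,u)$.
\end{enumerate}
When the loop ends, return $u$.
\end{enumerate}

\noindent\textbf{Algorithm 2: $\ROUND$.}
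\begin{enumerate}
\item For $\Delta=1,\dots,m$, run the ellipsoid method on \eqref{eq:s1}--\eqref{eq:s3}, and stop at the first success. If there is none, output $e_0$.
\item Run $\IMPROVE(e_0)$ until it halts with a unit vector $u$.
\item Output the vector $z$ given by $z_x=\ip{Tu}{X^xTu}$.
\end{enumerate}

The two tests in step 2 of $\IMPROVE$ need not be exact. The loop may continue as long as $F_{j-1}(u)<F_{j-1}(p_j)+1.1M_j$, and branch (a) may be taken as long as $\dist(u,p_j)<1.1\rho_j$. In branch (a) we still have $|u-p_j|\le\sqrt2\,\dist(u,p_j)\le2\rho_j$, so every call receives a chain.

\section{Analysis of the algorithm}\label{sec:ana}

We first show that the relaxation can be solved and that every failed row is bad. The main task is then to show that $\IMPROVE(e_0)$ halts in polynomial time.

\paragraph{Solving the relaxation.} Let $\alpha$ be a $\Delta$-solution, and let $\theta_i=\max\{0,-\ip{a_i}{\alpha}\}$. Take
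\[
X=\alpha\alpha^\top+I,\qquad X^x=\alpha_x\,\alpha\alpha^\top,\qquad Y_i=\theta_i\,\alpha\alpha^\top+\frac{I}{2m}.
\]
Then $X[b]=\ip{b}{\alpha}\alpha\alpha^\top$, and the left side of \eqref{eq:s3} is $\ip{b_i}{\alpha}^2$. By \eqref{eq:sol}, each of the constraints \eqref{eq:s1}--\eqref{eq:s3} holds with margin at least $\min\{1/(2m),\gamma^2/512\}$.

So the feasible set contains a ball whose radius has polynomial bit length. All entries of feasible matrices are at most $4\Delta$ in absolute value, and Gaussian elimination gives an exact separation oracle. The ellipsoid method therefore finds an exactly feasible rational point in polynomial time \cite[Chapter 3]{GLS}.

\paragraph{Failed rows are bad.} Let $u$ be a unit vector with $|u-e_0|\le\kappa$, and let $z_x=\ip{Tu}{X^xTu}$. Let $\tau=|T^{-1}e_0|$. For every $y$ we have
\[
\ip{y}{Xy}\le|T^{-1}y|^2\le4\ip{y}{Xy}.
\]
Hence $1/2\le\tau^2\le16$. Also $|T^{-1}e_x|\le4$ for all $x$, so $|T^{-1}b_i|\le4$. The matrix $T^\top X^xT$ has norm at most $1$ and $Te_0=e_0/\tau$, which gives
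\[
|z_x-X^x_{00}/\tau^2|\le2\kappa .
\]
In particular $z_0\ge1/32-2\kappa\ge1/64$.

Suppose that $z$ fails row $i$. Then $z_{g_i}\ge\gamma/64$, and so $X^{g_i}_{00}\ge\tau^2\gamma/128\ge\gamma/256$. By \eqref{eq:s3},
\[
\gamma^2/512\le\ip{b_i}{X[b_i]e_0}=\tau\ip{T^{-1}b_i}{Z_ie_0}\le16\,|Z_ie_0| .
\]
Thus $|Z_ie_0|\ge\kappa$. By \eqref{eq:fail} and \eqref{eq:s2},
\[
|q_i(u)|=|\ip{b_i}{z}|\le-\ip{a_i}{z}\le v_i(u).
\]
So $i$ is bad at $u$. The analysis of $\IMPROVE$, which comes next, uses only \eqref{eq:ZE} and works for any rational $\kappa\in(0,1]$.

\paragraph{Scales and widths.} Clearly $\rho_{l+1}\le\rho_l/2$, $M_{l+1}\le M_l/2$ and $M_l\le\lambda$. Every point of a chain is therefore within $4\rho_0\le\kappa/4$ of $e_0$. We also have
\begin{equation}\label{eq:par}
4\delta_l\le4\delta_l\log(2\lambda/M_l)\le M_l,
\qquad
\sum_{l\ge0}\big(4\delta_l+24M_l/\rho_l\big)\le\lambda .
\end{equation}
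To check this, note first that $2\lambda/M_l\ge2\rho_0^{-2}$, so the logarithm exceeds $1$. For $l=0$ the second inequality reads $32\log(2\rho_0^{-2})\le1/\rho_0$, which holds.

For $l\ge1$ put $x=\rho_{l-1}$. Bernoulli's inequality gives $x\le\rho_0^{(l+3)/4}$, so $x^{1/4}\le2^{-3(l+3)}$. Since $\lambda\le x^{-3}$ and $x\le2^{-48}$,
\[
\frac{4\delta_l\log(2\lambda/M_l)}{M_l}\le2^{l+6}x^{1/2}\log(2x^{-9/2})\le x^{1/4}\log(2x^{-9/2})\le1 .
\]
Finally $4\delta_l\le M_l/\rho_l=x^{1/4}$ for $l\ge1$. So the sum in \eqref{eq:par} is at most $33+24\rho_0^{-2}\le\lambda$.

From \eqref{eq:ZE} and the definition of a chain,
\begin{equation}\label{eq:mass}
\sum_i2(\varepsilon_{i,l}-\varepsilon_{i,l-1})\le\delta_l\Delta .
\end{equation}
In other words, $G_l$ integrates the functions $f_{i,t}$ against a measure of total mass at most $\delta_l$. For $l\ge1$ this mass is quadratic in the distance moved, which is what allows the scales to shrink.

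Next write $p_j=\sum_{k=0}^j(p_k-p_{k-1})$. Apply the triangle inequality for the seminorm $\ip{y}{E_iy}^{1/2}$, and then Cauchy--Schwarz with weights $2^{-k-1}$. This gives
\begin{equation}\label{eq:cover}
v_i(p_j)\le\varepsilon_{i,j}-2w .
\end{equation}

\paragraph{Cauchy steps.} We bound the result of a line search from below by an average along the line. Let $s$ be a random variable with density $1/(\pi(1+s^2))$. The Poisson formula for the upper half plane gives $\E\log|s-\zeta|=\log|\mathrm{i}-\zeta|$ when $\operatorname{Im}\zeta\le0$. For such $\zeta$ we have $|\mathrm{i}-\zeta|^2\ge1+|\zeta|^2$. Conjugating $\zeta$ does not change $|s-\zeta|$. It follows that
\begin{align}
\E\log|\xi+\eta s|^2&\ge\log(|\xi|^2+|\eta|^2)&&\text{for }\xi,\eta\in\mathbb{C},\label{eq:c1}\\
\E\log(\xi^2+\eta^2s^2)&=2\log(\xi+\eta)&&\text{for }\xi>0,\ \eta\ge0.\label{eq:c2}
\end{align}

Let $u$ be a unit vector, let $h\perp u$, and let $r=|h|$. A binary quadratic form factors over $\mathbb{C}$. So for $y=x_1u+x_2h$ we can write
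\[
\ip{y}{Z_iy}-(t+\mathrm{i}w)|y|^2=(\xi_1x_1+\eta_1x_2)(\xi_2x_1+\eta_2x_2).
\]
The squared modulus of this expression is $|y|^4\exp f_{i,t}(y)$. Put $\Pi=(|\xi_1|^2+|\eta_1|^2)(|\xi_2|^2+|\eta_2|^2)$. Since $|u+sh|^2=1+r^2s^2$, equations \eqref{eq:c1} and \eqref{eq:c2} give
\begin{equation}\label{eq:Pi}
\E f_{i,t}(u+sh)\ge\log\Pi-4\log(1+r).
\end{equation}

We bound $\Pi$ in two ways. First, comparing coefficients gives $\xi_1\xi_2=q_i(u)-t-\mathrm{i}w$ and $\xi_1\eta_2+\xi_2\eta_1=2\ip{h}{Z_iu}$. Since $\Pi\ge|\xi_1\xi_2|^2+\frac12|\xi_1\eta_2+\xi_2\eta_1|^2$, we obtain
\begin{equation}\label{eq:gain}
\E f_{i,t}(u+sh)\ge f_{i,t}(u)-4r+\log\Big(1+\frac{2\ip{h}{Z_iu}^2}{(q_i(u)-t)^2+w^2}\Big).
\end{equation}
Second, suppose that $0<r\le1$, and let $y=x_1u+x_2h$ be any unit vector in the span of $u$ and $h$. Then $x_1^2+x_2^2\le r^{-2}$. By Cauchy--Schwarz, $f_{i,t}(y)\le\log\Pi+4\log(1/r)$. With \eqref{eq:Pi} this gives
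\begin{equation}\label{eq:far}
\E f_{i,t}(u+sh)\ge f_{i,t}(y)-4\log(2/r).
\end{equation}

Now consider $A_l$. Let $|y|_*^2=|y|^2+|y-\ip{y}{p_l}p_l|^2/\rho_l^2$. Then $A_l(y)=\log|y|_*^2-\log|y|^2$ and $|y|\le|y|_*\le2|y|/\rho_l$. We have $|u+sh|\ge1$. Pairing $s$ with $-s$, and using concavity of the logarithm and \eqref{eq:c2}, we get
\begin{equation}\label{eq:anchor}
\E A_l(u+sh)\le\E\log(|u|_*^2+s^2|h|_*^2)=2\log(|u|_*+|h|_*)\le A_l(u)+4r/\rho_l .
\end{equation}

Thus a step $u\mapsto u+sh$ lowers $G_l$ by at most $4\delta_l|h|$ in expectation, and lowers $-6M_lA_l$ by at most $24M_l|h|/\rho_l$. By \eqref{eq:par}, the expected decrease of any sum of distinct such terms is at most $\lambda|h|$. The nonnegative last term of \eqref{eq:gain} is an additional gain.

\paragraph{The bottom level.} We prove the following by downward induction on $j$.
\begin{quote}
$(*)$ Each call $\IMPROVE(p_0,\dots,p_j)$ either halts the recursion or returns a unit vector $u$ with $F_{j-1}(u)\ge F_{j-1}(p_j)+M_j$.
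\end{quote}

Let $j=J$ and $p=p_J$, and suppose that more than $K\Delta^2$ indices are bad at $p$. At most $4\Delta/\kappa$ indices have $v_i(p)>\kappa/4$. So $N=|B|$ satisfies $\sqrt N\ge120\lambda\Delta/\kappa^2$. For $i\in B$ the vector $\nu_i$ is the projection of $Z_ip$ orthogonal to $p$, and
\[
1\ge|\nu_i|\ge|Z_ie_0|-|p-e_0|-|q_i(p)|\ge\kappa/2 .
\]

Choose $\sigma$ at random from the family, and let $h=h_\sigma$. Then $h\perp p$ and $\E|h|\le4w\sqrt N/\kappa^2$. For $i\in B$ let $W_i=\ip{h}{Z_ip}=\ip{h}{\nu_i}$. By $4$-wise independence,
\[
\E W_i^2\ge(4w/\kappa^2)^2|\nu_i|^4\ge w^2,\qquad \E W_i^4\le3(\E W_i^2)^2 .
\]
By the Paley--Zygmund inequality, $W_i^2\ge w^2/2$ with probability at least $1/12$. When this happens, the last term of \eqref{eq:gain} is at least $\log(3/2)>0.4$ for all $t$ with $|t-q_i(p)|\le w$.

All these values of $t$ are present in $F_{J-1}$. Indeed, \eqref{eq:mass} and \eqref{eq:par} give $\varepsilon_{i,J}-\varepsilon_{i,J-1}\le M_J\Delta\le w$. Hence, by \eqref{eq:cover},
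\[
|q_i(p)|\le v_i(p)\le\varepsilon_{i,J-1}-w .
\]
Averaging over $\sigma$ and $s$, we find
\begin{equation}\label{eq:base}
\E F_{J-1}(p+sh)-F_{J-1}(p)\ \ge\ \frac{N\cdot2w\cdot0.4}{12\Delta}-\frac{4\lambda w\sqrt N}{\kappa^2}\ \ge\ \frac{Nw}{30\Delta}\ \ge\ 2M_J .
\end{equation}
So one of the line searches gains at least $M_J$, which proves $(*)$ for $j=J$. The quadratic bound comes from \eqref{eq:base}, where a gain of order $N/\Delta$ is set against a cost of order $\sqrt N$.

\paragraph{The other levels.} Let $j<J$. We claim that each round of the loop raises $F_j(u)$ by at least $M_{j+1}$, unless the recursion halts. In branch (a) this is $(*)$ for $j+1$.

In branch (b) we have $A_j(u)\ge\log2$. Since the loop has not ended,
\begin{equation}\label{eq:up}
F_j(u)\le F_{j-1}(p_j)+1.1M_j+G_j(u)-6M_j\log2 .
\end{equation}
Choose $h\perp p_j$ in the span of $p_j$ and $u$, with $|h|=M_j/\lambda\le1$, and take a Cauchy step from $p_j$. The function $F_{j-1}-6M_jA_j$ equals $F_{j-1}(p_j)$ at $p_j$, and it loses at most $\lambda|h|=M_j$ in expectation. By \eqref{eq:far}, \eqref{eq:mass} and \eqref{eq:par},
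\[
\E G_j(p_j+sh)\ge G_j(u)-4\delta_j\log(2\lambda/M_j)\ge G_j(u)-M_j .
\]
Adding these two estimates and comparing with \eqref{eq:up} gives
\[
\E F_j(p_j+sh)\ge F_j(u)+(6\log2-3.1)M_j\ge F_j(u)+M_j .
\]
The line search therefore gains at least $M_j-M_J\ge M_{j+1}$, as claimed.

It remains to count the rounds. Since $|q_i|\le1$, any two values of $f_{i,t}$ differ by at most $R=2\log(1+2m)$. Also $A_j\ge0=A_j(p_j)$ and $\delta_j\le M_j$. So at the start of every round,
\[
F_j(u)-F_j(p_j)\le(1.1+R)M_j .
\]
Hence there are at most $(2+R)M_j/M_{j+1}$ rounds. If the recursion does not halt, the loop ends, and its exit condition gives $(*)$.

For $j=0$ the second alternative in $(*)$ is impossible, because $F_{-1}=0$. Therefore $\IMPROVE(e_0)$ halts. Its output is a unit vector within $\kappa$ of $e_0$ at which at most $K\Delta^2$ indices are bad.

\paragraph{Running time.} We have $M_{l+1}=M_l^{5/4}$ for $l\ge1$, and $w/\Delta\ge m^{-2}$. So $J=O(\log\log m)$ and $1/M_J=O(m^{5/2})$. The bounds on the number of rounds telescope. The total number of calls and rounds is
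\[
O\big(J\,(2+R)^JM_0/M_J\big)\le m^{5/2+o(1)} .
\]
A $4$-wise independent family of polynomial size can be constructed in polynomial time \cite{ABI}.

On the unit sphere, $f_{i,t}$ is $2m$-Lipschitz and $A_l$ is $(1/\rho_l)$-Lipschitz. By \eqref{eq:par}, every $F_j$ is then $\lambda m$-Lipschitz. So $\SEARCH$ needs only a grid of $O(\lambda m/M_J)$ points on a circle. The integrals defining $G_l$ are elementary.

All numerical tests have inverse polynomial slack, apart from those in step 1 of $\IMPROVE$ that define the bad indices and the set $B$. To make these exact, we let $\SEARCH$ round its answer to a rational unit vector by stereographic projection. This uses polynomially many bits, and fits within the allowed error $M_J$. Thus $\ROUND$ runs in deterministic polynomial time.

If the system has a $\Delta$-solution with $1\le\Delta\le m$, we have shown that the output fails at most $K\Delta^2$ rows. For $\Delta>m$ this bound is trivial. To cover $\Delta=0$, we also run $\ROUND$ with every row repeated $K+1$ times, and keep the better output. A $0$-solution is a $1$-solution of the repeated system. At most $K$ of its rows then fail, and so none does.

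\paragraph{Promise constraints.} Let $\Gamma$ have $\omega$-plurality polymorphisms of infinitely many arities. Scale the weights so that the largest is $1/2$. Let $\omega_*$ be the smallest, and put $\gamma=\omega_*^2/|D|$. We turn the polymorphisms into linear inequalities by a separation argument, as in \cite{BGS,BCGPZ}.

Fix a pair $(P,Q)$ of arity $k$ and a tuple $y\notin Q$. No probability distribution on $P$ makes $y_j$ the strict weighted winner in every coordinate $j$. Otherwise we could approximate the distribution by a list of $L$ tuples, for any large $L$, and an $\omega$-plurality would map this list to $y$. By the minimax theorem there are rational numbers $\mu_{j,d}\ge0$, indexed by $j\le k$ and $d\ne y_j$ and not all zero, such that
\begin{equation}\label{eq:sep}
\sum_{j,d}\mu_{j,d}\big(\omega_d\,[y'_j=d]-\omega_{y_j}[y'_j=y_j]\big)\ge0\qquad\text{for all } y'\in P .
\end{equation}
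Scale them so that the largest one, $\mu_{j^*,d^*}$, equals $1$.

Given an instance, use the coordinate $0$ and one coordinate $(x,d)$ for each variable $x$ and value $d$. For each constraint, with variables $x_1,\dots,x_k$, introduce the following rows.
\begin{enumerate}
\item For each position $j$, a row with $\ip{a}{z}=2(\sum_dz_{x_j,d}-z_0)$, $\ip{b}{z}=z_0$ and $g=0$.
\item For each $y\notin Q$, a row with
\[
\ip{a}{z}=\sum_{j,d}\mu_{j,d}\big(\omega_dz_{x_j,d}-\omega_{y_j}z_{x_j,y_j}\big).
\]
Here $\ip{b}{z}$ is the term with index $(j^*,d^*)$, and $g=(x_{j^*},y_{j^*})$.
\end{enumerate}

Take an assignment that strongly satisfies all but $c$ constraints. Let $\alpha$ be its $0/1$ indicator vector, with $\alpha_0=1$. In a row of the second kind, $\alpha_g=1$ implies $\ip{b}{\alpha}^2\ge\omega_*^2\ge\gamma$. So the first condition of \eqref{eq:sol} holds in all rows. Rows of the first kind have $\ip{a}{\alpha}=0$. By \eqref{eq:sep}, only the $c$ exceptional constraints contribute to the sum in \eqref{eq:sol}, and each contributes at most a constant depending on $\Gamma$. Hence $\alpha$ is an $O(c)$-solution.

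Given the output $z$, assign to each $x$ a value $d$ that maximizes $\omega_dz_{x,d}$. Suppose that some constraint receives a tuple $y\notin Q$, and that none of its rows of the first kind fails. Then $\sum_dz_{x_j,d}>z_0/2$ for each $j$. So $\omega_{y_j}z_{x_j,y_j}\ge\omega_*z_0/(2|D|)$, and therefore $z_{x_j,y_j}\ge\gamma z_0$. Moreover, every term in the row for $y$ is nonpositive, which gives $\ip{a}{z}\le-|\ip{b}{z}|$. That row therefore fails. Thus every constraint that is not weakly satisfied has a failed row of its own.

\medskip
We now collect what has been proved. The first statement is the plank theorem.

\begin{lemma}\label{lem:plank}
For every rational $\kappa\in(0,1]$ there are a constant $K$ and a deterministic polynomial time algorithm with the following property. The input is an integer $1\le\Delta\le m$ and rational symmetric matrices $Z_1,\dots,Z_m,E_1,\dots,E_m$ satisfying \eqref{eq:ZE}. The output is a unit vector $u$ with $|u-e_0|\le\kappa$ such that
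\[
|\ip{u}{Z_iu}|>\ip{u}{E_iu}
\]
for all but at most $K\Delta^2$ of the indices $i$ with $|Z_ie_0|\ge\kappa$.
\end{lemma}

\begin{lemma}\label{lem:system}
For every rational $\gamma\in(0,1]$ there are a constant $K$ and a deterministic polynomial time algorithm with the following property. Given a system that has a $\Delta$-solution for some integer $\Delta\ge0$, it finds a vector $z$ with $z_0>0$ that fails at most $K\Delta^2$ rows. The value of $\Delta$ need not be known.
\end{lemma}

Apply Lemma~\ref{lem:system} to the system of a CNF. Under a satisfying assignment of a $4$-CNF, a critical clause contributes at most $2$ to the deficit, and any other clause contributes nothing. This gives our first theorem.

\begin{theorem}\label{thm:sat}
There are an absolute constant $K$ and a deterministic polynomial time algorithm that, given a CNF $\phi$ with nonempty clauses of any length, finds an assignment falsifying at most $K\Delta(\phi)^2$ clauses. In particular, if $\phi$ is a $4$-CNF having a solution with $c$ critical clauses, then at most $4Kc^2$ clauses are falsified.
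\end{theorem}

The second statement fails for $5$-CNF, with any function $f(c)$ in place of $4Kc^2$, unless $\mathrm{P}=\mathrm{NP}$. By \cite{AGH}, it is NP-hard to distinguish $5$-CNFs having a solution with no critical clause from unsatisfiable ones. On more than $f(0)$ disjoint copies of the formula, such an algorithm would make this distinction.

Applying Lemma~\ref{lem:system} to the system of a promise CSP gives the general result.

\begin{theorem}\label{thm:pcsp}
Let $\Gamma$ be a template on a finite domain that has $\omega$-plurality polymorphisms of infinitely many arities, for some fixed positive rational weights $\omega$. There are a constant $K_\Gamma$ and a deterministic polynomial time algorithm with the following property. On every instance in which all but $c$ constraints can be strongly satisfied, it weakly satisfies all but at most $K_\Gamma c^2$ constraints.
\end{theorem}

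The hypergraph statement in the introduction is the case where $P$ is $1$-in-$3$ and $Q$ is not-all-equal. Take $\omega_1=2\omega_0$, which is the threshold $1/3$, and any arity not divisible by $3$.

For majority templates we can also run the randomized algorithm of \cite{BCGPZ} and keep the better answer. Since $\min\{c^2,\sqrt{cm}\}\le c\,m^{1/3}$, the expected loss is then within a factor $O(m^{1/3})$ of $c$. Their bound alone gives a factor $O(\sqrt m)$.

Finally, call a Boolean template a \emph{symmetric extension of $2$-SAT} if all its relations are invariant under permuting coordinates, and it contains the pairs $(\ne,\ne)$ and $(\mathrm{OR}_2,\mathrm{OR}_2)$. Brakensiek and Guruswami \cite{BG} proved that a symmetric Boolean template with negations is NP-hard, unless one of parity, majority, alternating threshold or their negations is a polymorphism in all odd arities. The two pairs above force every polymorphism to be monotone, which leaves only majority. Theorem~\ref{thm:pcsp} therefore gives a dichotomy.

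\begin{corollary}
For every symmetric extension of $2$-SAT, either the promise CSP is NP-hard already for $c=0$, or loss $O(c^2)$ is achievable in deterministic polynomial time.
\end{corollary}

\section{Concluding remarks}\label{sec:con}

The exponent $2$ in Lemma~\ref{lem:plank} is optimal. Take $m=n=\Delta^2$ and
\[
Z_i=e_0e_i^\top+e_ie_0^\top,\qquad E_i=\Delta^{-1}e_0e_0^\top+\Delta\,e_ie_i^\top .
\]
Then $\sum_iE_i=\Delta I$ and $|Z_ie_0|=1$. Since $|2u_0u_i|\le u_0^2/\Delta+\Delta u_i^2$, all $\Delta^2$ indices are bad at every point.

This example does not show that Theorems~\ref{thm:sat} and~\ref{thm:pcsp} are tight. We leave open whether a stronger relaxation gives a loss nearly linear in $c$. Our constants are very large, and we have not tried to optimize them. It would also be interesting to know exactly which templates admit a loss that depends on $c$ alone. A natural test case is $1$-in-$3$ versus not-all-equal with negated variables. It has a robust algorithm \cite{BGS}, but Theorem~\ref{thm:pcsp} does not cover it.

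\end{document}
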